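# Predictor-corrector algorithms and the price of memory under a known distribution shift

Claude

*Autonomous unpublished manuscript*

## Abstract

In some time-varying stochastic optimization problems, such as strategic classification, the data distribution is unknown but the velocity field that moves it is known. We ask how much this knowledge is worth, and find that the answer is set by memory. With one sample every $h$ time units and $S\ge\log^2(1/h)$ bits of memory, the optimal worst-case asymptotic tracking error is, up to constants,
$$\sqrt{\frac{h}{\log S+\sqrt{Sh}}}.$$
A predictor-corrector recursion attains error $O(\sqrt h)$ with $O(\log(1/h))$ bits, so it is nearly optimal until the memory exceeds $1/h$ bits. The lower bound uses smooth planar gradient flows that compute parities of the digits of a point's position. We also treat fields that react to the deployed model. There, moving old samples along the flow can overfit so badly that even unlimited memory leaves error of order $\sqrt h$. Reweighting the samples restores the optimal error up to logarithmic factors.

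## 1 Introduction

Tracking the minimizer of a drifting risk is a classical problem in stochastic approximation. If the minimizer moves by $O(h)$ between samples, tuned stochastic gradient descent has tracking error $O(h^{1/3})$ (Cutler et al., 2023). Predictor-corrector (PC) methods try to do better by anticipating the drift (Simonetto et al., 2016), and Maity et al. (2023) brought them to the stochastic setting. One of their applications differs from the others. In their version of strategic classification (Hardt et al., 2016), the population obeys a continuity equation whose velocity field the learner knows, so the PC term needs no finite differences in time. They give no rate specific to this setting. Related work on evolving populations studies convergence to equilibrium (Brown et al., 2022) and generalization under an unknown response (Rodemann et al., 2026).

In this paper we ask: *if the drift is known, is a PC term the best use of that knowledge?* There is an obvious competitor. One can store old samples and move them along the known flow, so that they never become stale. But the flow may separate nearby points exponentially fast, so a sample kept for time $T$ may need order $T$ digits. The real question is therefore how the best tracking error depends on memory. To our knowledge this has not been studied. Memory lower bounds in convex optimization are driven by high dimension (Marsden et al., 2022), and data-rate theorems in control restrict communication (Nair and Evans, 2004). Our trade-off already appears with one parameter and two features.

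We show that $S$ bits are worth exactly as much, up to constants, as the samples that arrive in a time window of length
$$T_\star=\log S+\sqrt{Sh}.$$
A PC method on a moving grid attains the first term, transported samples attain the second, and no algorithm does better. When the field reacts to the deployed model, the same law holds up to a factor $\log^7S$ in the error. We do not close this last gap.

Section 2 introduces the model, the basic algorithm and the lower bound. Section 3 gives the upper bounds and shows how feedback defeats naive transport. Section 4 treats regression and strategic classification, and Section 5 concludes. Proofs are in Appendix A.

## 2 Framework and Algorithm

A population on $\mathcal X=[-4,4]^D$ starts from an unknown distribution $P_0$, and each member moves according to $\dot x=v(t,x)$. For example, the members may be buoys in a measured current, or applicants who adjust their features in response to a scoring rule.

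Let $\phi_k$ be the flow map over $[kh,(k+1)h]$, let $\Phi_k=\phi_{k-1}\circ\cdots\circ\phi_0$, and let $P_k$ be the image of $P_0$ under $\Phi_k$. We write $Pf=\int f\,dP$. Given a loss $\ell$ and a closed ball $\Theta\subset\mathbb R^d$ centered at the origin, the target is
$$\theta_k^\star=\arg\min_{\theta\in\Theta}P_k\,\ell(\theta,\cdot).$$
Step $k=0,1,\dots$ has three parts.

1. The learner deploys $\hat\theta_k\in\Theta$.
2. The environment chooses the field on $[kh,(k+1)h)$.
3. The learner sees this field and a sample $X_k=\Phi_k(\xi_k)$, where the $\xi_k$ are i.i.d. from $P_0$. It then retains only $S$ bits.

The learner knows $k$, may use fresh randomness, and may compute freely within a step. *Without feedback*, the fields are fixed in advance, although they are revealed one step at a time. *With feedback*, the field at step $k$ is any measurable function of $\hat\theta_0,\dots,\hat\theta_k$. An *instance* consists of $P_0$ and an environment whose fields satisfy Assumption 3.2 below.

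**Definition 2.1 (Asymptotic tracking error).** Write $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$, and set
$$\mathrm{ATE}=\limsup_{k\to\infty}\|\hat\theta_k-\theta_k^\star\|_2.$$
Let $\mathcal E(h,S)$ be the infimum over $S$-bit learners of the supremum of the ATE over instances without feedback. Define $\mathcal E_{\rm fb}(h,S)$ in the same way with feedback allowed.

To derive the basic algorithm, suppose that we want to track $P_kf_k$ for slowly changing functions $f_k$. Since $\phi_k$ is known, one sample gives unbiased estimates of both this quantity and its next increment. This suggests the recursion
$$\hat a_{k+1}=\hat a_k+\underbrace{\frac{f_k(X_k)-\hat a_k}{k+1}}_{\text{corrector}}+\underbrace{f_{k+1}(\phi_kX_k)-f_k(X_k)}_{\text{predictor}},\qquad \hat a_0=0.\tag{1}$$
We apply it to the gradient $g=\nabla_\theta\ell$ at the current iterate.

> **Algorithm 1 (PC method for a known drift).** The parameters are an integer $n$ and a learning rate $\eta$. Start a new run every $n$ steps. Within a run, count steps from its start, set $\theta_0=m_0=0$, and for $0\le k<2n$ update
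> $$\theta_{k+1}=\mathrm{proj}_\Theta(\theta_k-\eta m_k),$$
> $$m_{k+1}=m_k+\frac{g(\theta_k,X_k)-m_k}{k+1}+g(\theta_{k+1},\phi_kX_k)-g(\theta_k,X_k).$$
> Deploy the run's iterate $\theta_k$ when $n\le k<2n$.

The part of the predictor due to $\phi_k$ is a sampled form of the cross-derivative term of Maity et al. When $\phi_k$ is the identity, $m_k$ is a known recursive gradient estimator (Cutkosky and Orabona, 2019; Li et al., 2022).

We will see that Algorithm 1 has ATE $O(\sqrt h)$. The next result limits how far any learner can improve on it. Let $y(x)\in[-1,1]$ be a smooth function of $x_2$ that equals $\mathrm{sign}(x_2)$ when $|x_2|\ge1$.

**Theorem 2.2 (Lower bound).** Let $D=2$, $\Theta=[-1,1]$ and $\ell(\theta,x)=\frac12(\theta-y(x))^2$. There is $c>0$ such that for all $h\le1$ and $S\ge2$,
$$\mathcal E_{\rm fb}(h,S)\ge\mathcal E(h,S)\ge c\sqrt{h/T_\star}.$$
The hard fields are $C^\infty$ gradient fields. The bound holds even if the learner may consult all past fields for free.

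The proof encodes a string in each member's position, following Moore's (1990) idea of computing with smooth dynamics. In time $O(m)$, the flow can make the target equal to any one of $2^m$ Fourier coefficients of the population. The learner must fill its memory before it knows which one. This leads to an information bound of the kind used for the index problem (Kremer et al., 1999).

For comparison, we collect the upper bounds proved later.

**Corollary 2.3 (Optimal tracking error).** For every loss satisfying Assumption 3.1, all small $h$ and all $S\ge\log^2(1/h)$,
$$\mathcal E(h,S)\le C\sqrt{h/T_\star},\qquad \mathcal E_{\rm fb}(h,S)\le C\min\Big\{\sqrt h,\ \sqrt{h/T_\star}\,\log^7S\Big\}.$$

There are two obstacles to these bounds.

1. **Small memory.** When $S\ll1/h$, the learner cannot store even one time unit's worth of samples. It must nevertheless average over order $\log S$ time units.
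2. **Feedback.** If the flow depends on the deployed models, then it depends on the stored samples. The transported samples are then no longer independent draws from $P_k$.

## 3 Theoretical properties of the tracking algorithms

**Assumption 3.1.** The gradient $g$ is $C^2$ on a neighborhood of $\Theta\times\mathcal X$, and $\mu I\preceq\nabla_\theta g\preceq LI$ there, with $\mu>0$. For every distribution $P$ on $\mathcal X$, the equation $Pg(\theta,\cdot)=0$ has a solution in $\Theta$.

**Assumption 3.2.** The field is defined on $\mathbb R^D$ and vanishes outside $\mathcal X$. Within each step, $v$ and its first two $x$-derivatives are continuous and have norm at most $1$.

Constants $c,C$, and the meaning of "small $h$", depend only on $\ell,\Theta,d,D$. Every memory bound includes the cost of finite precision.

**Theorem 3.3 (PC method).** Take $n=\lceil1/h\rceil$, $T=nh$ and $\eta=c_0\sqrt{hT}$, where $c_0$ is a small constant. For small $h$, Algorithm 1 uses $O(\log(1/h))$ bits and has $\mathrm{ATE}\le C\sqrt h$, with or without feedback.

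To use a longer window $T=nh$, we change to coordinates in which the population hardly moves. Such coordinates are familiar in continuum mechanics as reference maps (Kamrin et al., 2012).

Place markers on the grid $\omega\mathbb Z^D\cap\mathcal X$, where $1/\omega=\lceil C_0e^{8T}\rceil$ for a large constant $C_0$. Move them with the flow, and let $z_{i,k}$ be their stored positions. Let $H_i$ be the multilinear hat functions of the original grid, and define
$$B_k=\sum_iz_{i,k}H_i,\qquad w_{i,k}=H_i\circ B_k^{-1},\qquad r_k(\theta,x)=g(\theta,x)-\sum_iw_{i,k}(x)\,g(\theta,z_{i,k}).$$
Lemma A.2 shows that $B_k$ is invertible. Use (1) to compute estimates $\hat p_{i,k}$ of $P_kw_{i,k}$ and $\hat r_k$ of $P_kr_k(\theta_k,\cdot)$. Then run Algorithm 1 with
$$m_k=\hat r_k+\sum_i\hat p_{i,k}\,g(\theta_k,z_{i,k}),\tag{2}$$
using new markers for each run. The interpolation error $r_k$ may be much larger than the accuracy we seek. Tracking its mean removes the resulting bias.

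**Theorem 3.4 (PC method with markers).** Suppose that there is no feedback, $h$ is small, $1\le T=nh\le1/h$ and $\eta=c_0\sqrt{hT}$. The method (2) uses $O\big(e^{8DT}(T+\log(1/h))\big)$ bits and has $\mathrm{ATE}\le C\sqrt{h/T}$.

With more memory, it is better to store samples. In *particle transport*, a run collects $N$ samples and moves them with the flow. It deploys their empirical risk minimizer during the following $N$ steps, while the next run collects its own samples.

**Theorem 3.5 (Particle transport).** Suppose that there is no feedback, $h$ is small, $S\ge2$ and $\sqrt{Sh}\ge\log S$. With $N=\lfloor c\sqrt{S/h}\rfloor$, particle transport uses at most $S$ bits and has $\mathrm{ATE}\le C(h/S)^{1/4}$.

Without feedback, keeping every sample exactly therefore gives ATE zero. With feedback, the flow can carry out a version of the boosting attack of Blum and Hardt (2015).

**Proposition 3.6 (Naive transport fails under feedback).** Consider the learner that stores all samples, transports them exactly, and deploys their empirical risk minimizer. For a quadratic loss with $D=4$ and $d=2$, and every small $h$, there is an instance with feedback on which its ATE is at least $c\sqrt h$.

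**Remark 3.7 (Comparison with the earlier PC bound).** Maity et al. state an $O(h)$ bound for their stochastic PC method with $\eta=h$. The last step of that proof omits a geometric sum of order $1/\eta$ that multiplies the noise. For a static Gaussian mean with noise variance $\sigma^2$, their iterate is an exponential moving average with limiting variance $h\sigma^2/(2-h)$. Its error is thus of order $\sqrt h$. By Theorem 2.2, an $O(h)$ guarantee in our model requires $\Omega(h^{-3})$ bits.

## 4 Applications

### 4.1 Least squares with moving covariates

Let $x=(a,b)$ consist of covariates and a response, carried by an externally measured flow. The ridge loss $\frac12(b-\theta^\top a)^2+\frac\mu2|\theta|^2$ satisfies Assumption 3.1 on a large enough ball. Section 3 gives the following guarantees, with no condition on $P_0$.

| Memory $S$ | Method | ATE |
|---|---|---|
| $C\log(1/h)$ | Algorithm 1 | $O(\sqrt h)$ |
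| $\log^2(1/h)$ to $h^{-1}\log^2(1/h)$ | PC with markers | $O(\sqrt{h/\log S})$ |
| above $h^{-1}\log^2(1/h)$ | particle transport | $O((h/S)^{1/4})$ |

### 4.2 Strategic classification

In the model of Maity et al., agents move toward their best response to the deployed classifier. The label is a coordinate that does not move, and the ridge-penalized logistic loss satisfies Assumption 3.1. Whenever the response fields satisfy Assumption 3.2, Theorem 3.3 gives ATE $O(\sqrt h)$. We now show how to benefit from more memory, for any loss satisfying Assumption 3.1 and any feedback rule.

Each coordinate of the risk gradient is the $P_0$-mean of a bounded function of $\xi$, and feedback makes the choice of that function adaptive. This is the setting of adaptive data analysis (Dwork et al., 2015; Bassily et al., 2016; Marchant and Rubinstein, 2025). We need about $N$ answers from $N$ samples, for which the standard method of adding noise gives accuracy only about $N^{-1/4}$.

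The following procedure splits the samples into a chain of groups and reweights neighboring groups until they agree. It borrows holdout comparisons from Dwork et al. (2015) and updates on disagreement from Hardt and Rothblum (2010). Its analysis charges only the successful tests, as in Cohen and Lyu (2023).

Let $K=2^J$ be the least power of two that is at least $N\log^2N$, and put
$$\Lambda=10\log N,\qquad n=\lfloor N/\Lambda^2\rfloor,\qquad \alpha=\Lambda^6/\sqrt N,\qquad b=\alpha/\Lambda.$$
Let $\psi(u)=\max_{|t|\le1}(tu-t^2/2)$, so that $\psi'$ clips its argument to $[-1,1]$.

> **Algorithm 2 (Reweighting).** A *chain* consists of $J+2$ unused groups of $n$ samples, with empirical measures $\hat P_0,\dots,\hat P_{J+1}$. It starts with functions $u_j=0$ and cost $W=0$. Given a query $q$ with values $\pm1$:
>
> 1. Compute $\hat q_j=\hat P_j[(1+\psi'(u_j))\,q]$ for every $j$.
> 2. Go through the pairs $(j,s)\in\{0,\dots,J\}\times\{\pm1\}$. For each, toss a coin whose log-odds of success are $(\delta-3\alpha)/b$, where $\delta=s(\hat q_j-\hat q_{j+1})$.
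> 3. At the first success, set $u_j\leftarrow u_j-s\alpha q$, $\ u_{j+1}\leftarrow u_{j+1}+s\alpha q/2$ and $W\leftarrow W+2^j$. If $W\ge K$, retire the chain and start a new one. Return to step 1.
> 4. If every toss fails, answer $\hat q_0+bZ$, where $Z$ is a fresh standard normal variable.
>
> Answer $0$ once $\lceil2\log_2N\rceil$ chains have been retired.

Only the values of $u_j$ on group $j$ need to be stored. They are integer multiples of $\alpha/2$ bounded by $K\alpha$, so each takes $O(\log N)$ bits.

**Lemma 4.1 (Gradient estimates under feedback).** For large $N$, Algorithm 2 uses at most $N$ i.i.d. samples from a distribution $P$. With probability at least $1-1/N$, it answers each of up to $K$ adaptively chosen queries $q$ to within $CN^{-1/2}\log^7N$ of $Pq$.

Sample bounds of this order for adaptive queries are the subject of Gribelyuk et al. (2026), and we claim no priority for the rate in Lemma 4.1. We give a full proof because we need an implementation with one short counter per sample.

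**Theorem 4.2 (Tracking under feedback).** Suppose that $h$ is small, $S\ge2$ and $\sqrt{Sh}\ge\log S$. Particle transport, with gradients estimated by Algorithm 2, can be run in $S$ bits so that under any feedback
$$\mathrm{ATE}\le C(h/S)^{1/4}\log^7S.$$
With unlimited memory, there is a learner with $\|\hat\theta_k-\theta_k^\star\|_2\le Ck^{-1/2}\log^7k$ for all $k\ge2$.

Given enough memory, a reacting population with a known field can thus be tracked almost as accurately as one that does not move.

## 5 Conclusion

We determined the optimal tracking error under a known drift as a function of sampling rate and memory. A simple PC recursion is within a factor $O(\sqrt{\log(1/h)})$ of optimal up to $1/h$ bits. Well beyond that point, halving the error takes sixteen times the memory.

We do not know whether feedback must cost a logarithmic factor. Also, the lower bound is a worst case over populations and fields. It uses a singular population and fields designed for the purpose, so bounded densities or a specific best-response model may allow smaller errors.

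## A Supplementary results and proofs

### A.1 Lower bounds

For $s=\pm1$, let $Q_s=[-1,1]\times[2s-1,2s+1]$. Say that a point has *register* $s$ and *string* $w\in\{\pm1\}^{\mathbb N}$ if it lies in $Q_s$ and its first coordinate is $2\sum_{j\ge1}w_j3^{-j}$. Then $y(x)$ is the register of $x$.

**Lemma A.1.** For every $F:\{\pm1\}^2\to\{\pm1\}$, there is a smooth potential $V_F(t,x)$, compactly supported in $(0,1)\times(-4,4)^2$, with the following property. Over $t\in[0,1]$, the flow of $\nabla_xV_F$ changes register $s$ and string $w_1w_2\cdots$ into register $F(s,w_1)$ and string $w_2w_3\cdots$.

*Proof.* Points with register $s$ and $w_1=b$ lie in the rectangle
$$A_{s,b}=\big[\tfrac{2b-1}3,\tfrac{2b+1}3\big]\times[2s-1,2s+1].$$
These four rectangles are disjoint. Choose four disjoint rectangles $A'_{s,b}\subset Q_{F(s,b)}$ of full width. The coordinatewise increasing affine map from $A_{s,b}$ onto $A'_{s,b}$ sends $x_1$ to $3x_1-2b$. It therefore has the required effect.

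We deform the four source rectangles into their targets, keeping them disjoint and axis-parallel. First shrink them about their centers. Then move the centers without collisions, which is possible because the space of ordered quadruples of distinct points in an open square is path-connected. Finally, expand them. Parametrize the motion smoothly, at rest near $t=0$ and $t=1$.

In a rectangle with center $z(t)$ and half-widths $a_1(t),a_2(t)$, a point with fixed relative coordinates has velocity
$$\dot z+\mathrm{diag}(\dot a_1/a_1,\dot a_2/a_2)(x-z).$$
This is the gradient of a quadratic vanishing at $z$. Multiply that quadratic by a smooth cutoff that equals one near the rectangle. By compactness, the four cutoffs can be given disjoint supports. The sum of the four products is $V_F$. ∎

For a large constant $t_0$, put $N_0=\lceil t_0/h\rceil$. Slowed down to last $N_0$ steps, each of these finitely many flows satisfies Assumption 3.2. We call such a period of $N_0$ steps a *slot*.

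**Proof of Theorem 2.2.** Let $T=\lceil\log_2(16S)+\sqrt{Sh}\rceil$, and let $M=2^m$ be the least power of two that is at least $\max\{2,8S/T\}$. Then
$$T\le CT_\star,\qquad m\le T,\qquad M\le2+16S/T\le18T/h.$$
Set $\beta^2=\min\{1,M/(24TN_0)\}$.

*The instance.* For $r=1,2,\dots$, draw independent uniform $\sigma^r\in\{\pm1\}^{M\times T}$ and $a^r\in\{0,1\}^m$. Index the rows of $\sigma^r$ by $\{\pm1\}^m$.

Given these, a member of the population starts at $x_2=2$ with a string made of independent blocks. To generate block $r$, draw $i$ uniformly from $\{\pm1\}^m$. Then draw independent signs $z_1,\dots,z_T$ with means $\beta\sigma^r_{ij}$. The block is
$$(1,\ i_1,\dots,i_m,\ z_1,\ z_1z_2,\ z_2z_3,\ \dots,\ z_{T-1}z_T).$$

The environment processes this block in $1+m+T$ slots. It applies $F\equiv1$, then $F(s,b)=s\,b^{a^r_l}$ for $l=1,\dots,m$, and then $F(s,b)=sb$ a total of $T$ times.

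Drop the superscript $r$, and write $\chi_a(i)=\prod_li_l^{a_l}$. After $1+m+j$ slots, where $1\le j\le T$, the register is $\chi_a(i)z_j$. The target at that moment is therefore
$$\vartheta_j=\frac\beta M\sum_i\chi_a(i)\,\sigma_{ij}.$$
Let $\hat\vartheta_j$ be the value deployed at that moment.

*The learner's information.* Condition on the parameters of all other blocks. Let $Z$ consist of the memory at the start of the block, the initial positions of the $n\le3TN_0$ members sampled during the block, and the learner's subsequent random bits. Then $(\sigma,Z)$ is independent of $a$. Each $\hat\vartheta_j$ is a function of $(Z,a)$, even if past fields can be consulted.

A sign with mean $\pm\beta$ has Kullback–Leibler divergence at most $\beta^2$ from a fair sign. Hence, in nats,
$$I(\sigma;Z)\le S+nT\beta^2\le MT/4.$$
Pinsker's inequality and the independence of the $\sigma_{ij}$ give
$$\sum_{i,j}\mathbb E\big(\mathbb E[\sigma_{ij}\mid Z]\big)^2\le2\sum_{i,j}I(\sigma_{ij};Z)\le2I(\sigma;Z)\le MT/2.$$
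Thus $\sum_{i,j}\mathbb E\,\mathrm{Var}(\sigma_{ij}\mid Z)\ge MT/2$.

*The error.* Since $\mathbb E_a[\chi_a(i)\chi_a(i')]=\mathbf 1\{i=i'\}$, averaging over $a$ removes all posterior covariances. Therefore
$$\frac1T\sum_j\mathbb E(\hat\vartheta_j-\vartheta_j)^2\ge\frac1T\sum_j\mathbb E\,\mathrm{Var}(\vartheta_j\mid Z,a)=\frac{\beta^2}{M^2T}\sum_{i,j}\mathbb E\,\mathrm{Var}(\sigma_{ij}\mid Z)\ge\frac{\beta^2}{2M}\ge\frac{ch}{T}.$$

Let $e_r$ be the average of these $T$ mean squared errors in block $r$, conditional on the whole instance. Since $e_r\le4$, the reverse Fatou lemma gives $\mathbb E\limsup_re_r\ge ch/T$. Some fixed instance therefore has $\mathrm{ATE}^2\ge ch/T$. ∎

**Proof of Proposition 3.6.** Use the loss $\frac12|\theta-(y(x),x_4)|^2$ on the ball of radius $5$. Every member starts with $(x_3,x_4)=(1,0)$. Extend the fields of Lemma A.1 to $\mathbb R^4$ using a cutoff that equals one near the unit circle of the $(x_3,x_4)$-plane.

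For $|\gamma|\le1$, a cut-off multiple of the field $y(x)(0,0,-x_4,x_3)$ rotates $(x_3,x_4)$ through the angle $\gamma y(x)$ in one slot. All these fields satisfy Assumption 3.2 if $t_0$ is large.

The environment waits $2N_0$ steps and then works in consecutive stages. For a stage starting at step $n$, let $T=\lfloor n/(2N_0)\rfloor\asymp nh$ and $\gamma=T^{-1/2}$. The corresponding part of each string consists of fresh fair signs $z_1,\dots,z_T$, written twice. For $j=1,\dots,T$, the environment does the following.

1. It loads $z_j$ into the register, using $F(s,b)=b$.
2. It reads the sign $s_j$ of the first deployed coordinate, taking $s_j=1$ at zero.
3. It rotates $(x_3,x_4)$ through the angle $\gamma s_jz_j$.

This ends at a step $k\le2n$. The environment then uses the second copy of the signs to undo the rotations, which completes the stage.

At step $k$ we have $x_4=\sin(\gamma\sum_js_jz_j)$. Its population mean is zero by symmetry.

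Now consider sample $i$, with signs $z_{ij}$. The variable $s_j$ is the majority of column $j$ among the samples seen when it is read. So the products $s_jz_{ij}$ are independent over $j$. Their means $\rho_{ij}$ lie in $[cn^{-1/2},n^{-1/2}]$ if sample $i$ had already arrived, and vanish otherwise. The expected fourth coordinate of sample $i$ is
$$\mathrm{Im}\prod_{j=1}^T\big(\cos\gamma+\sqrt{-1}\,\rho_{ij}\sin\gamma\big).$$
The product has modulus at least $\cos^T\gamma\ge1/2$. Its argument $\sum_j\arctan(\rho_{ij}\tan\gamma)$ lies in $[0,C\sqrt h]$, and is at least $c\sqrt h$ for the first $n$ samples.

The second deployed coordinate thus has expectation at least $c\sqrt h$, while its target is zero. This happens in every stage. ∎

### A.2 Upper bounds for the PC methods

Condition on the history before a run, and count steps and flow maps from its start. Put $\Gamma=e^{2T}$. Grönwall's inequality gives, for $k\le2n$,
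$$\mathrm{Lip}(\Phi_k^{\pm1})\le\Gamma,\qquad\|\nabla^2\Phi_k\|_\infty\le\Gamma^2,\qquad\|\phi_k-\mathrm{id}\|_\infty\le h,\qquad\mathrm{Lip}(\phi_k-\mathrm{id})\le2h.$$
Let $\Pi$ denote multilinear interpolation on the grid. We use the standard estimates
$$\mathrm{Lip}(\Pi f)\le C\,\mathrm{Lip}(f),\qquad\|f-\Pi f\|_\infty\le C\omega\,\mathrm{Lip}(f),\qquad\mathrm{Lip}(f-\Pi f)\le C\omega\|\nabla^2f\|_\infty.$$
Interior markers are rounded within $\mathcal X$, with error at most $h\omega^2$ per step. Boundary markers do not move.

**Lemma A.2.** Throughout a run, $B_k$ is a bijection of $\mathcal X$ with $\mathrm{Lip}(B_k^{\pm1})\le2\Gamma$. Moreover,
$$|B_{k+1}^{-1}(\phi_kx)-B_k^{-1}(x)|\le Ch\omega\Gamma^2,\tag{3}$$
$$|r_k(\theta,x)|\le\frac CT,\qquad|r_{k+1}(\theta',\phi_kx)-r_k(\theta,x)|\le\frac CT\big(h+|\theta'-\theta|\big).\tag{4}$$

*Proof.* The accumulated error of a marker is at most $h\omega^2\sum_{j<k}e^{jh}\le\omega^2\Gamma$. Hence $\mathrm{Lip}(B_k-\Phi_k)\le C\omega\Gamma^2\le1/(2\Gamma)$ when $C_0$ is large.

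Extend $B_k$ by the identity outside $\mathcal X$. Then $B_k\circ\Phi_k^{-1}$ is the identity plus a $\frac12$-Lipschitz map, which proves the first claim.

Up to rounding, $B_{k+1}=B_k+\Pi[(\phi_k-\mathrm{id})\circ B_k]$. It follows that
$$\|B_{k+1}-B_k\|_\infty\le2h,\qquad\mathrm{Lip}(B_{k+1}-B_k)\le Ch\Gamma,\qquad\|B_{k+1}-\phi_k\circ B_k\|_\infty\le Ch\omega\Gamma.$$
Evaluating the last bound at $B_k^{-1}x$ and applying $B_{k+1}^{-1}$ gives (3).

Put $f_k^\theta=g(\theta,B_k(\cdot))$, so that $r_k(\theta,\cdot)=(f_k^\theta-\Pi f_k^\theta)\circ B_k^{-1}$. The chain rule gives
$$\mathrm{Lip}(f_k^\theta)\le C\Gamma,\qquad\mathrm{Lip}(f_{k+1}^{\theta'}-f_k^\theta)\le C\Gamma\big(h+|\theta'-\theta|\big).$$
Together with (3) and the interpolation estimates, these prove (4) with $\omega\Gamma^3$ in place of $1/T$. Finally, $\omega\Gamma^3\le e^{-2T}\le1/T$. ∎

**Proof of Theorems 3.3 and 3.4.** Algorithm 1 is the case of (2) with no markers and $r_k=g$. In that case $T\le2$, so (4) holds directly. We treat both methods together.

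Multiplying (1) by $k+1$ and telescoping gives
$$\hat a_k-P_kf_k=\frac1k\sum_{j<k}\big(G_j(X_j)-P_jG_j\big),\qquad G_j=f_j+(j+1)(f_{j+1}\circ\phi_j-f_j).\tag{5}$$

*Precision.* Round $\theta_{k+1}$ within $\Theta$, with error at most $h$, before using it. Round $(\hat p,\hat r)$ with $\ell_1$ error at most $n^{-2}$ per step. This changes (5) by at most $2/n$, which is absorbed in the bounds below.

The stored numbers have size $O(n)$, so each takes $O(T+\log(1/h))$ bits. There are $O(\omega^{-D})$ of them with markers and $O(1)$ without. This proves the memory bounds.

*The iterates.* Put
$$e_k=\theta_k-\theta_k^\star,\qquad\epsilon_k=m_k-P_kg(\theta_k,\cdot),\qquad A=\max_{1\le k\le2n}\sqrt k\,\|\epsilon_k\|_2<\infty.$$
Take $c_0\le1/(2L)$, so that $\eta\le1/(2L)$. Until $c_0$ is fixed below, $C$ does not depend on it.

Strong convexity gives $|\theta_{k+1}^\star-\theta_k^\star|\le Ch$, and hence
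$$|e_{k+1}|\le(1-\eta\mu)|e_k|+\eta|\epsilon_k|+Ch.$$
Splitting the sum at $j=k/2$ shows that $\eta\sum_{1\le j<k}(1-\eta\mu)^{k-1-j}j^{-1/2}\le C/\sqrt k$. Therefore
$$\|e_k\|_2\le C\big(e^{-\eta\mu k}+A/\sqrt k+h/\eta\big).\tag{6}$$
We also have $|\theta_{j+1}-\theta_j|\le\eta(L|e_j|+|\epsilon_j|)+h$ and $\eta\sqrt n=c_0T$. So for $j<2n$,
$$(j+1)\,\|\theta_{j+1}-\theta_j\|_2\le CT(1+c_0A).\tag{7}$$

*The residual.* Apply (5) with $f_j=r_j(\theta_j,\cdot)$. Both $\theta_{j+1}$ and $\phi_j$ are determined before $\xi_j$ is drawn, even with feedback. The summands are therefore martingale differences. By (4) and (7),
$$\sqrt k\,\|\hat r_k-P_kr_k(\theta_k,\cdot)\|_2\le C(1+c_0A).\tag{8}$$

*The marker weights.* Here there is no feedback, so the markers are deterministic. By (5),
$$\sum_i(\hat p_{i,k}-P_kw_{i,k})\,g(\theta,z_{i,k})=\frac1k\sum_{j<k}\big(G_j^\theta(X_j)-P_jG_j^\theta\big),$$
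where, writing $f=\Pi f_k^\theta$,
$$G_j^\theta(x)=f(B_j^{-1}x)+(j+1)\big[f(B_{j+1}^{-1}\phi_jx)-f(B_j^{-1}x)\big].$$
Both $f$ and its $\theta$-derivative are bounded by $C$ and are $C\Gamma$-Lipschitz. By (3), $G_j^\theta$ and its $\theta$-derivative are bounded by $C+Cnh\omega\Gamma^3\le C$.

We now use a standard consequence of Hoeffding's inequality and chaining (van der Vaart and Wellner, 1996, Section 2.2). For a sum of $k$ independent, centered, uniformly bounded and uniformly Lipschitz random functions on a fixed Euclidean ball, the supremum has $L^2$ norm $O(\sqrt k)$. Hence the marker term contributes at most $C/\sqrt k$ to $\|\epsilon_k\|_2$.

*Conclusion.* Together with (8), this gives $A\le C+Cc_0A$. Fix $c_0$ so that $Cc_0\le1/2$. Then $A$ is bounded by a constant.

For $n\le k<2n$, we have $h/\eta=1/(c_0\sqrt n)$ and $\eta k\ge c_0\sqrt n$. So (6) gives $\|e_k\|_2\le C/\sqrt n=C\sqrt{h/T}$. ∎

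### A.3 Upper bounds for transported samples

**Proof of Theorem 3.5.** Round each stored position within $\mathcal X$ after every step, with error at most $N^{-5}e^{-2Nh}$. Each $\phi_k$ is $e^h$-Lipschitz, so stored positions stay within $CN^{-4}$ of the exact ones for $2N$ steps.

The two active runs use $O(N(Nh+\log N))$ bits. Since $N\le S$ and $\log S\le\sqrt{Sh}$, this is at most $S$ when $c$ is small.

Let $\tilde X_1,\dots,\tilde X_N$ be the stored positions at step $k$. Strong convexity gives
$$\mu|\hat\theta_k-\theta_k^\star|\le\Big|\frac1N\sum_ig(\theta_k^\star,\tilde X_i)\Big|.$$
At the exact positions, the summands are independent, centered and bounded. The right side thus has $L^2$ norm $O(N^{-1/2})$. ∎

**Proof of Lemma 4.1.** For large $N$, there are at most $\Lambda$ chains, each with at most $\Lambda$ groups. So at most $N$ samples are used.

Consider one chain. Condition on everything before its first use, and on the randomness of the party that chooses the queries. The chain's samples are still i.i.d. from $P$. Its final cost is less than $2K$. It has at most $K$ successes and at most $4K(J+1)$ tosses.

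Call a toss *wrong* if it succeeds with $\delta<2\alpha$ or fails with $\delta>4\alpha$. Each toss is wrong with conditional probability at most $e^{-\Lambda}=N^{-10}$.

*Step 1: the answers are accurate.* Any success at $j=J$ retires the chain. Until retirement, therefore, $u_{J+1}=0$, and the queries coincide with those of a coupled run in which every toss at $j=J$ is declared a failure. That run never looks at the last group.

Hoeffding's inequality then gives $|\hat q_{J+1}-Pq|\le\alpha$ for all answered queries, except with probability $2Ke^{-n\alpha^2/2}$. If no toss is wrong, neighboring estimates differ by at most $4\alpha$ when an answer is given. Also, $|bZ|\le\alpha$ unless $|Z|>\Lambda$.

Outside an event of probability $O(N^{-8})$, every answer of the chain is thus within $(4J+6)\alpha\le CN^{-1/2}\log^7N$ of the truth.

*Step 2: each sample has little influence.* The *transcript* is the sequence of queries, coin outcomes and answers. It determines the functions $u_j$. Put
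$$\kappa=\frac4{nb}\le\frac5{\Lambda^3\sqrt N},\qquad\nu_j=4K2^{-j},\qquad\varepsilon_j=7\Lambda\kappa\sqrt{\nu_j}\le\frac C\Lambda.$$
Change one sample in group $j$, and denote expectations for the two datasets by $\mathbb E$ and $\mathbb E'$. We claim that every $[0,U]$-valued function $f$ of the transcript satisfies
$$\mathbb Ef\le e^{\varepsilon_j}\,\mathbb E'f+Ue^{-\Lambda}.\tag{9}$$

Given the transcript so far, only $\hat q_j$ changes, and by at most $4/n$. Set $\tau=1/(6\sqrt{\nu_j})\le1/6$ and $\lambda=\tau/\kappa\ge1$.

Consider a toss involving group $j$. Let $Y\in\{0,1\}$ be its outcome and $\pi$ its success probability under $\mathbb E$. Under $\mathbb E'$, its log-odds are smaller by some $\Delta\in[-\kappa,\kappa]$. Its contribution to the log-likelihood ratio is
$$l=\Delta Y+\log\big(1+\pi(e^{-\Delta}-1)\big)\le\Delta(Y-\pi)+\pi\kappa^2.$$
Apply $e^z-1\le z+z^2$ with $z=\lambda\Delta-6\tau^2\in[-2\tau,2\tau]$. Conditionally on the past,
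$$\mathbb E\,e^{\lambda l-6\tau^2Y}\le\exp\big(\pi(\lambda\kappa^2-2\tau^2)\big)\le1.$$
Answers involve only group $0$. The contribution $l$ of a Gaussian answer satisfies $\mathbb Ee^{\lambda l}\le e^{\lambda(\lambda+1)\kappa^2/2}\le e^{6\tau^2}$.

At most $\nu_j$ successes and answers involve group $j$. For $j\ge1$, each such success costs at least $2^{j-1}$. For $j=0$, there are at most $K$ of each kind. The supermartingale inequality therefore bounds the total log-likelihood ratio $\mathcal L$ by
$$\mathbb Ee^{\lambda\mathcal L}\le e^{6\tau^2\nu_j}=e^{1/6}.$$
Since $\lambda\varepsilon_j=7\Lambda/6$, we get $\Pr(\mathcal L>\varepsilon_j)\le e^{-\Lambda}$. This proves (9).

*Step 3: the chain is rarely retired.* Consider the potential
$$\Psi=\sum_{j=0}^{J+1}2^j\,\hat P_j\big[u_j+\psi(u_j)\big],$$
which starts at zero. Since $\psi'$ is $1$-Lipschitz, a success at $(j,s)$ changes $\Psi$ by at most $2^j(-\alpha\delta+\frac34\alpha^2)$. This is at most $-2^j\alpha^2$ unless the toss is wrong. It is at most $5K$ in any case, since $|\delta|\le4$ and $\alpha\le1$. At the end of the chain, therefore,
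$$\mathbb E\Psi\le-\alpha^2\,\mathbb EW+O(N^{-7}).\tag{10}$$

For a lower bound, swap a sample in group $j$ with an independent copy. Apply (9) to the positive and negative parts of the final $u_j$, evaluated at the original sample. Since $|u_j|\le K$ and $e^{\varepsilon_j}-1\le2\varepsilon_j\le1$, averaging gives
$$\mathbb E\,Pu_j\le\mathbb E\,\hat P_ju_j+2\varepsilon_j\,\mathbb E\,\hat P_j|u_j|+2Ke^{-\Lambda}.$$
The definition of $\psi$ gives $\psi(u)\ge2\varepsilon_j|u|-2\varepsilon_j^2$. Hence
$$\mathbb E\,\hat P_j\big[u_j+\psi(u_j)\big]\ge\mathbb E\,Pu_j-2\varepsilon_j^2-2Ke^{-\Lambda}.$$

Every update preserves the identity $\sum_j2^ju_j=0$. The unknown terms $Pu_j$ therefore cancel in the weighted sum, leaving
$$\mathbb E\Psi\ge-2\sum_j2^j\varepsilon_j^2-O(N^{-7})\ge-CK/N.$$
With (10), this gives $\Pr(W\ge K)\le\mathbb EW/K\le C/(N\alpha^2)\le1/2$.

This bound holds for each chain conditionally on its predecessors. So all chains are retired with probability at most $N^{-2}$. A union bound over the events of Step 1 completes the proof. ∎

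**Proof of Theorem 4.2.** Collect and store samples as in Theorem 3.5. While a run collects samples, deployments use only earlier samples. Conditionally on the deployments so far, the initial positions $\xi_i$ of its own samples are thus i.i.d. from $P_0$.

At each deployment step $k$, run $O(\log N)$ iterations of projected gradient descent from the origin, with learning rate $1/L$. Each gradient coordinate is a constant multiple of $P_0f$ for a function
$$f(\xi)=g_l(\theta,\Phi_k\xi)/\|g\|_\infty\in[-1,1].$$
A run needs $O(N\log N)\le K$ such means.

To obtain queries with values $\pm1$, attach independent uniform variables $U_{i1},U_{i2},\dots\in[-1,1]$ to sample $i$. Replace the $t$-th function $f$ by $\mathrm{sign}(f(\xi)-U_t)$, which has the same mean. Each $U_{it}$ is used once, so it can be drawn when needed and then discarded.

Using a stored position in place of the exact one changes a given sign with probability $O(N^{-4})$. The actual run thus agrees with the exact run except with probability $O(KN^{-3})\le1/N$.

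Lemma 4.1 applies to the exact run, because the environment reacts only to deployments, and these are functions of the answers. With probability at least $1-2/N$, every gradient is therefore accurate to $CN^{-1/2}\log^7N$. Projected gradient descent contracts by a factor $1-\mu/L$, so each deployed point has error of the same order.

Since $\Theta$ is bounded, the exceptional event adds $O(1/N)$ to the mean squared error. The counters add $O(N\log N)$ bits, which fits the budget of Theorem 3.5. This proves the first claim.

With unlimited memory, use the samples from steps $[2^{r-1},2^r)$ for the deployments in steps $[2^r,2^{r+1})$. The same argument applies with $N=2^{r-1}$. ∎

**Proof of Corollary 2.3.** Theorem 3.3 gives $\mathcal E_{\rm fb}\le C\sqrt h$ throughout the stated range. If $\sqrt{Sh}\ge\log S$, the remaining bounds follow from Theorems 3.5 and 4.2.

Otherwise $T_\star\le2\log S$ and $S\le h^{-2}$, so Theorem 3.3 already gives the bound with feedback. Without feedback, apply Theorem 3.4 with $n=\lceil\log S/(32Dh)\rceil$. For small $h$, we have $1\le T\le1/h$. Since $\log(1/h)\le\sqrt S$, the memory used is $O(S^{3/4})\le S$. The ATE is $O(\sqrt{h/\log S})$, as required. ∎
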